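# Square-Root Regret for Truthful Budget Feasible Crowdsourcing of Time Critical Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requester with budget $B$ assigns tasks, one at a time, to $K$ workers with private costs and unknown qualities. Each task occupies its worker for $\tau$ time steps. Biswas, Jain, Mandal and Narahari gave a deterministic truthful mechanism with regret $O(B^{2/3}(K\ln(KB))^{1/3})$ and asked whether randomization can do better. We reduce the exponent of $B$ to $1/2$. Our mechanism is exactly truthful in expectation over its own coins, for every realization of successes. In every run it respects the budget and the deadlines, and pays at least the worker's bid for each task. Its regret is $O(\sqrt{KB\ln K\,\ln(3+B/K)})$ when no payment may exceed the highest admissible bid, and $O(\sqrt{KB\ln K})$ when payments may exceed that bid by any fixed percentage. We also prove a lower bound of $\Omega(\sqrt{(K+\tau\ln\tau)B})$. Hence the second bound is optimal in the worst case over deadlines, including its logarithm.

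**Keywords:** Multi-Armed Bandits; Budget Feasible Mechanisms; Crowdsourcing; Randomized Mechanisms; Regret

## 1. INTRODUCTION

A requester who splits a project into many similar tasks faces two unknowns. She must ask the workers what the work costs them, and she must find out by trial how often they succeed. Trials and productive work are paid from the same budget. A worker who is busy cannot take the next task, so she needs several good workers.

Biswas et al. [6] modeled this as a budgeted multi-armed bandit (MAB) mechanism design problem. Their mechanism first tries all workers equally often and then holds an auction. A bandit algorithm would save money by abandoning poor workers early. In a mechanism, however, the best losing worker sets the winners' price. If the winners' bids determine how long that worker is sampled, then they also influence the price.

We fix in advance a sequence of auctions whose weights do not depend on the bids. The winners of these auctions can be found without sampling abandoned workers, but the prices cannot. With small probability, therefore, the mechanism samples those workers for longer, and uses what it learns to cancel the pricing error of the other runs in expectation. The main difficulty is that these rare corrections are large, while the budget has no room for them. We build corrections that leave total spending unchanged, and we show that every payment stays in the permitted range.

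### 1.1 Our Contributions

We use the benchmark of [6] and allow every deadline $1\le\tau<K$.

- We give a randomized mechanism that is truthful in expectation, and is individually rational and budget feasible in every run (Theorem 1).
- Its regret is $O(\sqrt{KB\ln K\,\ln(3+B/K)})$ under the payment ceiling of [6], and $O(\sqrt{KB\ln K})$ under any fixed higher ceiling (Theorem 5). No gap between workers is assumed. This answers open question (a) of [6].
- Every truthful, individually rational, budget feasible mechanism has regret $\Omega(\sqrt{(K+\tau\ln\tau)B})$ for large $B$, whatever its ceiling (Theorem 9).
- Truthfulness for every outcome of the coins forces regret $\Omega((B/\ln B)^{2/3})$, already with two workers (Theorem 10). The expectation in our guarantee is therefore necessary.

## 2. RELATED WORK

Budgeted bandits without strategic bids were studied by Tran-Thanh et al. [18] and Badanidiyuru et al. [5]. The closest work to ours is Biswas et al. [6], who also state an $\Omega(B^{2/3}K^{1/3})$ lower bound for deterministic mechanisms. We know of no earlier worst-case exponent below $2/3$ for their problem with exact truthfulness over the whole run.

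In pay-per-click auctions, Devanur and Kakade [8] and Babaioff, Sharma and Slivkins [4] proved $T^{2/3}$ lower bounds for deterministic mechanisms over $T$ rounds. Theorem 10 is an analogue of these. Babaioff, Kleinberg and Slivkins [3] obtained $\tilde O(\sqrt T)$ welfare regret with truthfulness in expectation, and the idea of restoring incentives through rare random events is theirs. Their rebates scale with the inverse probability of the event, so their transformation does not preserve a hard budget or a payment ceiling.

Gao et al. [11] combine upper confidence bounds with critical prices in each round of a budgeted auction. Feng et al. [10] and Zhang and Luo [19] obtain $\tilde O(\sqrt T)$ revenue regret with auctions that are truthful round by round. Such prices do not by themselves account for the effect of a bid on later estimates. Feng et al. also treat non-myopic bidders, assuming a constant gap. For procurement without a budget, Chen et al. [7] obtain $\tilde O(T^{2/3})$ regret with exact truthfulness, and $\tilde O(\sqrt T)$ regret with approximate truthfulness under a margin condition.

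We borrow several tools. Our sampling is a form of successive elimination [9], which also underlies the monotone rule in [3]. Our correction is a randomized telescoping sum, as in McLeish [14] and Rhee and Glynn [17]. Such estimators can leave the range of the quantity they estimate [12], and Lemma 3 shows that ours does not. The schedule uses systematic sampling [13] and a wrap-around rule [15].

## 3. THE MODEL

The workers are $N=\{1,\dots,K\}$. Worker $i$ has an unknown quality $q_i\in[0,1]$ and a private cost $c_i\in[\underline c,\bar c]$ per task. He submits one bid $b_i\in[\underline c,\bar c]$ at the start. We choose the unit of money so that $\bar c=1$. As the regret bound in [6] also requires, we assume $\underline c>0$, and we write $\rho=1/\underline c$.

The requester assigns and pays for exactly one task at each time step until she stops. A worker who receives a task at step $t$ is next available at step $t+\tau$, when the outcome is observed. Here $1\le\tau<K$. The outcome of the $r$th task of worker $i$ is $s_{i,r}\in\{0,1\}$. These bits are independent with means $q_i$, and the array $s$ is the *success realization*. Let $X_i(b;s)$ be the number of tasks given to worker $i$, and $P_i(b;s)$ his total payment.

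**Definition 1 (Truthful).** A mechanism is truthful if, for all $i,c_i,b$ and $s$,
$$\mathbb E\big[P_i(c_i,b_{-i};s)-c_iX_i(c_i,b_{-i};s)\big]\ \ge\ \mathbb E\big[P_i(b;s)-c_iX_i(b;s)\big],$$
where the expectation is over the mechanism's coins only. It is *universally truthful* if the inequality holds for every outcome of the coins.

The definition in [6] compares utilities at a single step, with the remaining budget held fixed. We compare total utilities, as in [3], because under adaptive sampling a bid also changes later estimates and the remaining budget. We do not claim the single-step property.

**Definition 2 (Individually Rational, Budget Feasible).** A mechanism is individually rational if each task is paid at least the bid of its worker. It is budget feasible if $\sum_iP_i\le B$. It has *ceiling* $1+\sigma$ if no task is paid more than $1+\sigma$. Each condition must hold in every run.

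The model of [6] has $\sigma=0$. We treat all $\sigma\in[0,1]$.

## 4. RANDOMIZED BUDGETED MAB MECHANISM WITH TIME CRITICAL TASKS

### 4.1 The Benchmark

Let $\lambda^*$ be the $(\tau+1)$th largest ratio $q_i/c_i$. A requester who knows the qualities can rotate among the best $\tau$ workers at their critical prices, and so obtain at least $\lambda^*$ expected successes per unit of money. Following Equation (8) of [6], the expected regret under truthful bids is
$$\mathbb E[R]=B\lambda^*-\sum_i q_i\,\mathbb E[X_i].$$

### 4.2 Proposed Mechanism

**Parameters.** Set
$$(A,\Gamma)=\begin{cases}\big(40\rho^2,\ 40\rho^2\ln(3+B/K)\big)&\text{if }\sigma=0,\\ \big(40\rho^4/\sigma,\ 40\rho^4/\sigma\big)&\text{if }\sigma>0.\end{cases}$$
If $B<\Gamma K\ln K$, the mechanism assigns no tasks. Otherwise, let $L\ge0$ be the largest integer with $4^L\Gamma K\ln K\le B$. There are phases $\ell=0,\dots,L$. Put $\epsilon_\ell=2^{-\ell}$ and, for $\ell<L$,
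$$n_\ell=\big\lceil 8\cdot4^\ell\ln(2K4^{L-\ell})\big\rceil .$$
Summing these series, with $K\ge2$, gives
$$\sum_{\ell<L}n_\ell\le L+12.5\cdot4^L\ln K,\qquad \sum_{\ell<L}n_\ell\epsilon_\ell=O(2^L\ln K).\tag{1}$$
Phase $\ell<L$ has budget $B_\ell=2Kn_\ell$. The last phase has budget $B_L=B-\sum_{\ell<L}B_\ell-5K(L+1)$. By (1), $B_L\ge B-33K4^L\ln K>0$.

**Estimates.** Let $\hat q_{i,\ell}$ be the mean of $s_{i,1},\dots,s_{i,n_\ell}$. Put $\theta_{i,0}=\epsilon_L$. Let $\theta_{i,\ell+1}$ be the point of $[\theta_{i,\ell},\theta_{i,\ell}+\epsilon_{\ell+1}]$ nearest to $\hat q_{i,\ell}-\epsilon_\ell/4$. For every $s$, we have $0<\theta_{i,\ell}\le1$, and the intervals
$$J_{i,\ell}=[\theta_{i,\ell},\theta_{i,\ell}+\epsilon_\ell]$$
are nested. Write $\theta_\ell=(\theta_{i,\ell})_{i\in N}$, and let $\theta_{(\tau),\ell}$ be its $\tau$th largest entry. These quantities are functions of $s$ alone. The mechanism will observe only some of them.

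**Lots.** Each phase budget is divided into *lots*. In phase $\ell<L$, lot $0$ has budget $D_0=Kn_\ell$, and each worker $j$ has his own lot $j$ with budget $D_j=n_\ell$. Phase $L$ has only lot $0$, with $D_0=B_L$.

Given a positive vector $v$ and a bonus $\beta\in(0,\infty]$, lot $j$ is auctioned as follows.

1. Worker $i$ has weight $w_{ij}=v_i$ if $i\ne j$, and worker $j$ has weight $w_{jj}=v_j+\beta$. The *score* of worker $i$ is $w_{ij}/b_i$.
2. The $\tau$ highest scores win, with ties broken by index. Let $W_j$ be the set of winners and $\lambda_j$ the highest losing score. Winner $i$ is paid $p_{ij}=\min\{1,w_{ij}/\lambda_j\}$ per task. Note that $p_{ij}\in[b_i,1]$.
3. If $j\in W_j$, worker $j$ receives $t_j=D_j$ *test tasks*. Otherwise $t_j=0$, and terms multiplied by $t_j$ are omitted.
4. Every winner receives
$$T_j=\frac{D_j-t_jp_{jj}}{\sum_{i\in W_j}p_{ij}}\ge0\tag{2}$$
*ordinary tasks*. For now this number may be fractional.

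Each lot spends exactly its budget. A *plan* is a vector that lists each worker's test tasks, ordinary tasks and total payment. Let $\Phi_\ell(v,\beta)$ be the plan obtained by summing over the lots of phase $\ell$.

**Seed and bonus.** The mechanism draws one seed $m\in\{0,\dots,L\}$, with probabilities $\omega_m=2^{-m-1}$ for $m<L$ and $\omega_L=2^{-L}$. The bonus is
$$\beta_{\ell,m}=\begin{cases}A2^m\epsilon_\ell&\text{if }\sigma=0,\\ \infty&\text{if }\sigma>0\text{ and }\theta_{(\tau),\ell}<A2^m\epsilon_\ell,\\ 4\epsilon_\ell&\text{otherwise.}\end{cases}$$
It does not depend on the bids, is at least $4\epsilon_\ell$, and is nondecreasing in $m$. Since the estimates are nondecreasing in $\ell$,
$$\beta_{h,m}<\infty\quad\Longrightarrow\quad\beta_{\ell,k}\le\beta_{h,m}/2\quad\text{for all }\ell>h,\ k\le m.\tag{3}$$
We call $\Phi_\ell(\theta_\ell,\beta_{\ell,m})$ the *ideal plan* for seed $m$.

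**Proxies.** Under seed $m$, a worker is *dropped* in the first phase $h<L$ in which he loses his own lot in the ideal plan. He is *inactive* in phases $\ell>h$. Workers who are not inactive are *active*. In phase $\ell$, define a vector $v^m$ as follows.

- If $i$ is active under seed $m$, then $v_i^m=\theta_{i,\ell}$.
- If $i$ was dropped in phase $h<\ell$, then $v_i^m$ is the left endpoint of $J_{i,h}$ when $\sigma=0$, and the right endpoint when $\sigma>0$.

For $k\le m$, write $F_\ell(k,m)=\Phi_\ell(v^m,\beta_{\ell,k})$. This is the plan for seed $k$, evaluated with the information gathered under seed $m$. The *corrected plan* is
$$\widehat F_\ell(m)=F_\ell(m,m)+\sum_{k<m}\frac{\omega_k}{\omega_m}\big(F_\ell(k,m)-F_\ell(k,m-1)\big).\tag{4}$$

> **ALGORITHM 1: Budgeted MAB mechanism with corrected plans**
>
> Collect the bids and draw the seed $m$. For $\ell=0,\dots,L$:
>
> 1. Compute $\widehat F_\ell(m)$. Let $\hat x_i$ and $\hat P_i$ be the total tasks and payment of worker $i$ in this plan.
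> 2. Round and schedule the tasks as in Lemma 4. Pay worker $i$ the price $\hat P_i/\hat x_i$ for each of them.
> 3. Give every worker one *closing task* at price $1$.

### 4.3 Properties of the Proposed Mechanism

**Theorem 1.** *Algorithm 1 uses only outcomes that it has observed, and it assigns a task to an available worker at every step until it stops. It is truthful, individually rational and budget feasible, and it has ceiling $1+\sigma$.*

We need three lemmas, all valid for every $b$ and $s$. Let $\mu_\ell$ be the $\tau$th largest of the numbers $\theta_{i,\ell}/b_i$. It is nondecreasing in $\ell$.

**Lemma 2.** *Suppose worker $r$ is dropped in phase $h$ under seed $m$. For all $\ell>h$, $k\le m$ and $y\in J_{r,h}$,*
$$\frac{y+\beta_{\ell,k}}{b_r}\le\mu_\ell-\frac{\beta_{h,m}}{4b_r}.\tag{5}$$
*Consequently, every lot has the same winners in $F_\ell(k,m)$ as in the ideal plan for seed $k$, and these winners are active under seed $m$.*

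**Proof.** Worker $r$ lost his own lot to $\tau$ workers who had no bonus. Hence $\beta_{h,m}$ is finite, and $(\theta_{r,h}+\beta_{h,m})/b_r\le\mu_h\le\mu_\ell$. We also have $y\le\theta_{r,h}+\epsilon_h\le\theta_{r,h}+\beta_{h,m}/4$. Together with (3), this gives (5).

Both $v_r^m$ and $\theta_{r,\ell}$ lie in $J_{r,h}$. So every inactive worker scores strictly below $\mu_\ell$ in every lot of both plans. The workers with $\theta_{i,\ell}/b_i\ge\mu_\ell$ are therefore active, and there are at least $\tau$ of them. Active workers have the same scores in both plans, which proves the claim. ∎

The next lemma is the central step.

**Lemma 3.** *The corrected plan $\widehat F_\ell(m)$ has the following properties.*

*(a) Its test tasks are those of $F_\ell(m,m)$, and its total payment is $B_\ell$.*

*(b) Its vector of ordinary tasks is a nonnegative combination of indicator vectors of sets of $\tau$ workers.*

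*(c) For every worker $i$, $\ b_i\hat x_i\le\hat P_i\le(1+\sigma)\hat x_i$.*

**Proof.** For $m=0$ there is no correction, so let $m\ge1$. Fix $k<m$. Unprimed quantities refer to $F_\ell(k,m-1)$, primed ones to $F_\ell(k,m)$, and those marked $\circ$ to $F_\ell(m,m)$. Write $\mu=\mu_\ell$, and let $W$ be the set of winners of lot $0$, which is the same in all three plans.

By Lemma 2, each lot has the same winners in the primed and unprimed plans. It therefore has the same test tasks, and it spends the same amount. This proves (a).

*Which lots change.* A worker is dropped under seed $m-1$ no later than under seed $m$. So $v^m_r\ne v^{m-1}_r$ only if $r$ was dropped under seed $m-1$ in some phase $h<\ell$. In that case both values lie in $J_{r,h}$, and $v_r^{m-1}$ is the chosen endpoint.

If $W_j\ne W$, the bonus has let $j$ displace the last member of $W$. Then $\lambda_j=\lambda_j'=\mu$, all winners are active under seed $m-1$, and the lot does not change. Thus only lots with $W_j=W$ matter, and sums over $j$ below range over these lots.

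The correction therefore affects only the members of $W$, and it changes their ordinary tasks by a common amount. For (b), it suffices to show that this amount is at least $-T_0^\circ$. For (c), we need only consider $i\in W$.

*Available slack.* Let $x_{ij}$ be the total number of tasks of $i\in W$ in lot $j$. Define
$$U_{ij}=x_{ij}(p_{ij}-b_i),\qquad V_{ij}=x_{ij}(1+\sigma-p_{ij}).$$
Let $x_i^\circ,U_i^\circ,V_i^\circ$ be the totals over all lots that $i$ wins in $F_\ell(m,m)$. Then $U_i^\circ\ge0$ and $V_i^\circ\ge\sigma x_i^\circ$. Part (c) says that these two totals remain nonnegative after the correction.

All prices are at least $1/\rho$. Hence $x_{ij}\le d_{ij}$, where $d_{ij}=\rho D_j/\tau$ for $j\neq i$ and $d_{ii}=\rho D_i$. All prices are at most $1$, so $T_0^\circ\ge D_0/\tau$, and
$$\sum_j\rho D_j/\tau\le2\rho D_0/\tau\le 2\rho T_0^\circ.\tag{6}$$
If $\ell<L$, we also have $x_{ii}^\circ\ge D_i$, because $i$ wins his own lot.

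For $j\ne i$ we have $p'_{ij}\le p^\circ_{i0}$, since a bonus cannot lower the highest losing score. We also have $p'_{ii}\le p^\circ_{ii}$, since $\beta_{\ell,k}\le\beta_{\ell,m}$. Compare the lots $j\ne i$ with lot $0$ of $F_\ell(m,m)$, and lot $i$ with lot $i$ of that plan. This gives
$$\sum_jd_{ij}(p'_{ij}-b_i)\le2\rho U_i^\circ,\qquad\sum_jd_{ij}\le2\rho x_i^\circ.\tag{7}$$

Dropping the indices $i,j$, the changes in one lot are
$$\begin{aligned}U'-U&=(x'-x)(p'-b_i)+x(p'-p),\\ V'-V&=(x'-x)(1+\sigma-p')-x(p'-p).\end{aligned}\tag{8}$$
The coefficients $\omega_k/\omega_m$ in (4) sum to at most $2^{m+1}$.

*Case $\sigma=0$.* Here $v^m\ge v^{m-1}$, so $\lambda'\ge\lambda$, $p'\le p$ and $T'\ge T$. This gives (b), and (8) gives $V'\ge V$. It remains to control $U$.

Put $\delta=8/(A2^m)$. We claim that
$$\lambda'-\lambda\le\delta(\mu-\lambda').$$
Let $r$ be a loser with primed score $\lambda'$. If $r$ is active under seed $m-1$, then $\lambda=\lambda'$, and the claim holds because $\lambda'\le\mu$ or $\lambda'=\lambda$ makes all prices equal; in this case there is nothing to bound. Otherwise he was dropped under that seed in some phase $h$, and $\lambda'-\lambda\le\epsilon_h/b_r$. Inequality (5) for seed $m-1$ gives $\mu-\lambda'\ge A2^{m-1}\epsilon_h/(4b_r)$. So the claim holds in every lot that changes.

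In such a lot, if $p'=1$ then $p=p'$. Otherwise $1/p'=\lambda'/w$, while $1/p\ge\lambda/w$ and $\mu\le w/b_i$. Hence
$$\frac1{p'}-\frac1p\le\frac{\delta(\mu-\lambda')}{w}\le\delta\Big(\frac1{b_i}-\frac1{p'}\Big).$$
Multiplying by $pp'$ gives $p-p'\le\delta\rho(p'-b_i)$. By (7) and (8), the whole correction lowers $U_i^\circ$ by at most
$$2^{m+1}\cdot\delta\rho\cdot2\rho U_i^\circ=\frac{32\rho^2}{A}\,U_i^\circ\le U_i^\circ .$$

*Case $\sigma>0$.* Here $v^m\le v^{m-1}$, so $\lambda'\le\lambda$, $p'\ge p$ and $T'\le T$. If a worker was dropped in phase $h$ under seed $m-1$, then $\beta_{h,m-1}$ was finite, and so
$$A2^{m-1}\epsilon_h\le\theta_{(\tau),h}\le\mu_h\le\mu.$$
No score changes by more than $\rho\mu/(A2^{m-1})$, and hence neither does $\lambda$. Every winner has $w\ge\mu/\rho$ and $1/p=\max\{1,\lambda/w\}$. Therefore
$$0\le p'-p\le\frac1p-\frac1{p'}\le\eta,\qquad\text{where }\eta=\frac{\rho^2}{A2^{m-1}}.$$
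Let $S$ and $S'\ge\tau/\rho$ be the denominators in (2). Then
$$T_j-T_j'=\frac{T_j(S'-S)+t_j(p'_{jj}-p_{jj})}{S'}\le2\rho\eta\cdot\frac{\rho D_j}\tau\le2\rho\eta\,d_{ij}.$$
By (8), $U'-U\ge-2\rho\eta\,d_{ij}(p'-b_i)$ and $V'-V\ge-5\rho\eta\,d_{ij}$.

Now apply (6) and (7), with $2^{m+1}\eta=\sigma/(10\rho^2)$. The whole correction removes at most $0.4\sigma T_0^\circ$ ordinary tasks from each member of $W$. It lowers $U_i^\circ$ by at most $0.4\sigma U_i^\circ$, and $V_i^\circ$ by at most $\sigma x_i^\circ$. This proves (b) and (c). ∎

**Lemma 4.** *The ordinary task counts of $\widehat F_\ell(m)$ can be randomly rounded to integers, without changing their expectations and increasing each by at most $2$, so that the following holds. After any previous schedule, the rounded tasks, the test tasks and finally the closing tasks can be assigned at consecutive steps to available workers.*

**Proof.** Let $a_i$ be the ordinary counts and $a=\max_ia_i$. If $a=0$ there is nothing to round. Otherwise, Lemma 3(b) gives $\sum_ia_i\ge\tau a$. Round $a$ to an adjacent integer $Y$ with $\mathbb E[Y]=a$, and put $z_i=a_iY/a$. Then $z_i\le\min\{Y,a_i+1\}$ and $\sum_iz_i\ge\tau Y$.

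Lay half-open intervals of lengths $z_i$ end to end. Let $y_i$ count the points of $\xi+\mathbb Z$ in the $i$th interval, where $\xi$ is uniform on $[0,1)$. Then
$$\mathbb E[y_i]=a_i,\qquad y_i\le\min\{Y,a_i+2\},\qquad\sum_iy_i\ge\tau Y.$$

List these tasks worker by worker, and deal them cyclically into $Y$ rows. Each row has at least $\tau$ tasks, all for different workers. The test tasks, if any, form $n_\ell$ more such rows, since every winner of lot $0$ wins his own lot. The closing tasks form a last row.

Serve the rows in turn. Within a row, serve the least recently used workers first. Between two consecutive tasks of a worker, every other member of the later task's row then receives a task. The two tasks are thus at least $\tau$ steps apart. ∎

**Proof of Theorem 1.**

*Information.* We argue by induction on $\ell$. A worker active in phase $\ell\ge1$ received $n_{\ell-1}$ test tasks in the previous phase, by Lemmas 2 and 3(a). The $K>\tau$ closing tasks followed. So his first $n_{\ell-1}$ outcomes have been observed, and $\theta_{i,\ell}$ is known. A worker active under seed $m-1$ is also active under seed $m$. Hence both $v^m$ and $v^{m-1}$ are known.

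The bonuses $\beta_{\ell,k}$ for $k\le m$ are also known. This is clear for $\sigma=0$. For $\sigma>0$, either all workers are active, or some earlier $\beta_{h,m}$ was finite, in which case all these bonuses equal $4\epsilon_\ell$. Thus (4) can be computed. By Lemma 2, its terms reveal who is dropped in phase $\ell$ under seeds $m$ and $m-1$.

*Availability, individual rationality and ceiling.* These follow from Lemmas 4 and 3(c).

*Budget feasibility.* The plan for phase $\ell$ spends $B_\ell$. Rounding adds at most $2K$ tasks at price at most $2$, and the closing tasks cost $K$. The total is at most $\sum_\ell B_\ell+5K(L+1)=B$.

*Truthfulness.* Under seed $L$ the bonus is at least $\rho$, so every worker wins his own lot. Hence $v^L=\theta_\ell$. Averaging (4) over the seed gives a telescoping sum:
$$\sum_m\omega_m\widehat F_\ell(m)=\sum_k\omega_k\Big[F_\ell(k,k)+\sum_{m>k}\big(F_\ell(k,m)-F_\ell(k,m-1)\big)\Big]=\sum_k\omega_k\Phi_\ell(\theta_\ell,\beta_{\ell,k}).\tag{9}$$
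Rounding preserves expected tasks and payments, and the closing tasks do not depend on the bids. It therefore suffices to show that each lot of each ideal plan is truthful for fixed $s$.

The weights and budget of such a lot do not depend on the bids. Fix $b_{-i}$, and let $\lambda$ be the $\tau$th highest score among the other workers. Worker $i$ wins if $b_i<w_{ij}/\lambda$ and loses if $b_i>w_{ij}/\lambda$. All his winning bids give the same set $W_j$ and the same $\lambda_j=\lambda$. They therefore give him the same number of tasks, at price $\min\{1,w_{ij}/\lambda\}$. His bid merely accepts or declines this fixed offer, and bidding $c_i$ makes that choice optimally. ∎

### 4.4 Upper Bound Analysis

**Theorem 5.** *For all qualities, costs and deadlines $1\le\tau<K$, Algorithm 1 has expected regret*
$$\mathbb E[R]=\begin{cases}O\big(\rho^2\sqrt{KB\ln K\,\ln(3+B/K)}\big)&\text{if }\sigma=0,\\[2pt] O\big(\rho^3\sigma^{-1/2}\sqrt{KB\ln K}\big)&\text{if }0<\sigma\le1.\end{cases}$$
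*The implied constants are absolute.*

Two lemmas bound the estimation error and the cost of the bonus. Let $\Delta_\ell=\max_i|\theta_{i,\ell}-q_i|$.

**Lemma 6.** $\mathbb E[\Delta_\ell]\le3\epsilon_\ell$.

**Proof.** Call $h<L$ *bad* if $|\hat q_{i,h}-q_i|>\epsilon_h/4$ for some $i$. By Hoeffding's inequality, this has probability at most $2K\exp(-n_h\epsilon_h^2/8)\le4^{h-L}$.

The inequalities $q_i-\epsilon_h\le\theta_{i,h}\le\max\{q_i,\epsilon_L\}$ hold at $h=0$. If $h$ is not bad, then $\hat q_{i,h}-\epsilon_h/4\in[q_i-\epsilon_{h+1},q_i]$, so they pass from $h$ to $h+1$. Hence $\Delta_\ell\le\epsilon_\ell$ if no $h<\ell$ is bad. If $h<\ell$ is the first bad index, nestedness gives $\Delta_\ell\le\Delta_h+\epsilon_h\le2\epsilon_h$. Therefore
$$\mathbb E[\Delta_\ell]\le\epsilon_\ell+\sum_{h<L}2\epsilon_h4^{h-L}\le\epsilon_\ell+2\epsilon_L.\qquad∎$$

**Lemma 7.** $\mathbb E[\min\{\rho\beta_{\ell,m},\lambda^*\}]\le2\rho\Gamma\epsilon_\ell$, *where the expectation is over $s$ and $m$.*

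**Proof.** For $\sigma=0$, we have $\mathbb E[\beta_{\ell,m}]=A\epsilon_\ell(L/2+1)\le2\Gamma\epsilon_\ell$, because $4^L\le B/K$.

For $\sigma>0$, note that $\Pr(2^m>y)\le1/y$ for all $y>0$. Given $s$, the bonus is thus infinite with probability at most $\min\{1,A\epsilon_\ell/\theta_{(\tau),\ell}\}$. Also $\lambda^*\le\rho(\theta_{(\tau),\ell}+\Delta_\ell)$. The expectation is therefore at most $4\rho\epsilon_\ell+\rho A\epsilon_\ell+\rho\,\mathbb E[\Delta_\ell]\le2\rho\Gamma\epsilon_\ell$. ∎

**Proof of Theorem 5.** We show that $\mathbb E[R]=O(\rho\sqrt{\Gamma KB\ln K})$. If $B<\Gamma K\ln K$, this follows from $\lambda^*\le\rho$. Otherwise, by (9), the expected reward is at least that of the ideal plans.

Consider a lot $j$ of an ideal plan in phase $\ell$, with finite bonus $\beta$. For lot $0$, read $\beta=0$. We have $\lambda_j\ge\lambda^*-\rho\Delta_\ell$. Each winner has $w_{ij}\ge p_{ij}\lambda_j$ and $p_{ij}\ge1/\rho$, so
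$$q_i\ge w_{ij}-\Delta_\ell-\beta\ge p_{ij}(\lambda^*-2\rho\Delta_\ell-\rho\beta).$$
The lot spends exactly $D_j$, and its reward $\sum_iq_ix_{ij}$ is nonnegative. Its reward is therefore at least
$$D_j\big(\lambda^*-2\rho\Delta_\ell-\min\{\rho\beta,\lambda^*\}\big).$$
This last bound also holds for $\beta=\infty$.

Sum over all lots, and add the loss from the $5K(L+1)$ units of budget held back. Lemmas 6 and 7 and (1) give
$$\mathbb E[R]\le5\rho K(L+1)+6\rho B\epsilon_L+\rho(12+2\Gamma)K\sum_{\ell<L}n_\ell\epsilon_\ell=O\big(\rho B2^{-L}+\rho\Gamma K2^L\ln K\big).$$
Finally, $4^L$ is within a factor $4$ of $B/(\Gamma K\ln K)$. ∎

### 4.5 Lower Bound Analysis

In this section $\underline c<1$ is fixed, and implied constants depend only on $\underline c$. Consider any truthful, individually rational, budget feasible mechanism, with or without a ceiling. Let $R^*$ be its worst-case expected regret for the given $K,\tau,B$. Write $x_i(b;q)$ for the expected number of tasks of worker $i$, and $u_i$ for his expected utility under truthful bids.

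We use the standard decomposition of Kullback–Leibler divergence for bandits (see [2]). For two quality vectors $q,q'$ and the same bids, the divergence between the laws of the run is $\sum_i\mathbb E_q[X_i]\,\mathrm{kl}(q_i,q_i')$. Here $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$ is the Bernoulli divergence.

**Lemma 8.** *If $\max_iq_i/c_i=\lambda^*>0$, then $\sum_iu_i\le R^*/\lambda^*$.*

**Proof.** The expected reward is at most $\lambda^*\sum_ic_ix_i\le\lambda^*(B-\sum_iu_i)$. ∎

**Theorem 9.** *For all $1\le\tau<K$, and all $B$ sufficiently large in terms of $K$ and $\underline c$,*
$$R^*=\Omega\Big(\sqrt{(K+\tau\ln\tau)B}\Big).$$

**Proof.** Let $M=\tau+1$. In a run of $n$ steps, each worker receives at most $n/\tau+1$ tasks.

*Step 1: $R^*=\Omega(\sqrt{\tau B\ln M})$.* Put $\epsilon=\sqrt{\tau\ln M/B}/(10\rho)$, and suppose that $R^*\le\epsilon B/200$. All workers after the first $M$ get quality $0$ and cost $1$. Vectors below refer to the first $M$ workers, and $\mathbf 1_i$ is the $i$th unit vector.

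Let $G=(\underline c+\epsilon\mathbb Z)\cap[\underline c,1]$. For $c\in G^M$ and $q=c/2$, Lemma 8 gives $\sum_iu_i\le2R^*$. If $c_i+\epsilon\le1$, worker $i$ could bid $c_i+\epsilon$ and earn at least $\epsilon$ per task. Hence $u_i\ge\epsilon\,x_i(c+\epsilon\mathbf 1_i;c/2)$.

Sum over $c$ and $i$, and substitute $b=c+\epsilon\mathbf 1_i$. For large $B$, at least half the points of $G^M$ have no coordinate equal to $\underline c$. One such point $b$ must satisfy
$$\sum_{i\le M}x_i(b;q^i)\le\frac{4R^*}\epsilon\le\frac B{50},\qquad\text{where }q^i=\frac{b-\epsilon\mathbf 1_i}2.\tag{10}$$
Let $\mathbb P_i$ be the law of the run with costs $b$ and qualities $q^i$. We show that the run identifies $i$.

Put $Z=B-\sum_{r\le M}b_rX_r$. By individual rationality and budget feasibility, $Z$ is at least the number of tasks given to workers of quality $0$. Under $\mathbb P_i$, the expected reward is at most $(B-\mathbb E_i[Z])/2$, while $\lambda^*\ge(1-\rho\epsilon)/2$. Thus $\mathbb E_i[Z]\le\rho\epsilon B+2R^*=o(B)$. For large $B$, it follows that $Z\le B/(20\tau)$ with probability at least $0.9$.

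On this event the run has length $n\ge B-Z\ge0.95B$. Call a worker $r\le M$ *light* if $X_r\le B/(4\tau)$. If two workers were light, we would have
$$n\le(\tau-1)\Big(\frac n\tau+1\Big)+\frac B{2\tau}+\frac B{20\tau}.$$
This implies $n\le\tau^2+0.55B$, which is false for large $B$.

Let $E_i$ be the event that $i$ is the only light worker. By (10) and Markov's inequality, $\frac1M\sum_i\mathbb P_i(E_i)\ge0.9-0.08>0.8$. The events $E_i$ are disjoint, so $\frac1{M^2}\sum_{i,j}\mathbb P_j(E_i)\le1/M$. As in the proof of Fano's inequality, data processing and convexity give
$$\frac1{M^2}\sum_{i,j}\mathrm{KL}(\mathbb P_i\|\mathbb P_j)\ge\mathrm{kl}(0.8,1/M)\ge0.8\ln M-0.501\ge0.07\ln M.$$

On the other hand, $q^i$ and $q^j$ differ for only two workers. Each of them performs at most $2\rho B/\tau$ tasks, and each such task contributes at most $\rho\epsilon^2$ to the divergence. Hence $\mathrm{KL}(\mathbb P_i\|\mathbb P_j)\le4\rho^2\epsilon^2B/\tau=0.04\ln M$, a contradiction.

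This proves the theorem when $K<48M$.

*Step 2: $R^*=\Omega(\sqrt{KB})$ when $K\ge48M$.* We adapt the argument of [2]. All costs are $1$, so there are at most $B$ tasks, and at most $H=3B/M$ for each worker. Form $M$ disjoint groups of $g=\lfloor K/M\rfloor\ge48$ workers. In each group, choose one *good* worker independently and uniformly. Good workers have quality $1/2+\epsilon$, where now $\epsilon=\sqrt{Mg/B}/60\le1/4$. All others have quality $1/2$. If good workers receive $Q$ tasks in expectation, the regret is at least $\epsilon(B-Q)$.

Call a task *early* if it is among the first $12B/M$ tasks of its group. At most $M/12$ groups receive a task that is not early. Such tasks therefore contribute at most $HM/12=B/4$ to $Q$.

Fix a group and the good workers of the other groups. Let $Y_i$ count the early tasks of member $i$. Write $\mathbb E_i$ for expectation when $i$ is good, and $\mathbb E_0$ for expectation when the group has no good worker. Apply Pinsker's inequality to the run stopped when the group has used up its early tasks. This gives
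$$\mathbb E_i[Y_i]\le\mathbb E_0[Y_i]+H\epsilon\sqrt{2\,\mathbb E_0[Y_i]}.$$
The average of $\mathbb E_0[Y_i]$ over the group is at most $12B/(Mg)$. By concavity, the early tasks of all groups contribute at most
$$\frac{12B}g+3B\epsilon\sqrt{\frac{24B}{Mg}}\le\frac B2$$
to $Q$. Thus $R^*\ge\epsilon B/4$. Since $Mg\ge K/2$, this is $\Omega(\sqrt{KB})$. Steps 1 and 2 together give the theorem. ∎

For fixed $\sigma>0$ and large $B$, Theorems 5 and 9 show that the optimal regret is $\Theta(\sqrt{KB\ln K})$ whenever $\tau$ is at least a constant fraction of $K$. For every $\tau$, the two bounds differ by at most $O(\sqrt{\ln K})$. Our last theorem explains why Definition 1 takes an expectation.

**Theorem 10.** *Let $K=2$ and $\tau=1$. If the mechanism is universally truthful, then $R^*=\Omega((B/\ln B)^{2/3})$.*

**Proof.** By Theorem 9, we may assume $R^*\ge1$. For $p\in[(1+\underline c)/2,1]$, take $q_1=\underline c/2$ and $q_2=q_1/p$. For costs $(z,1)$ with $z\le p$, let $x_i(z)$ be the expected task counts, and let $U(z)$ be the realized utility of worker 1. Put $\phi(p)=B(1-\underline c/p)$.

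The two ratios tie at costs $(p,1)$, so $\mathbb E[U(p)]=O(R^*)$ by Lemma 8. They also tie at costs $(z,z/p)$, where worker 2 could bid $1$ and earn at least $(1-z/p)x_2(z)$. By Lemma 8 again,
$$x_2(z)\le\min\{B,\ O(R^*)/(p-z)\}.\tag{11}$$
The regret bound at $(z,1)$ gives $x_1(z)\ge B/p-O(R^*+x_2(z))$. The payment identity for truthful mechanisms [1, 16] states that $\mathbb E[U(\underline c)]-\mathbb E[U(p)]=\int_{\underline c}^px_1(z)\,dz$. With (11), it gives
$$\mathbb E[U(\underline c)]\ge\phi(p)-O(R^*\ln B).$$

Now fix the coins and $s$, and let $X_1,P_1$ be the outcome at bids $(\underline c,1)$. Universal truthfulness gives $U(p)\ge P_1-pX_1$. Since $P_1\le B$,
$$U(\underline c)=\Big(1-\frac{\underline c}p\Big)P_1+\frac{\underline c}p(P_1-pX_1)\le\phi(p)+U(p).$$
The last two displays imply $\mathbb E|U(\underline c)-\phi(p)|=O(R^*\ln B)$.

The quantity $U(\underline c)$ is determined by the run at bids $(\underline c,1)$. By (11), that run samples worker 2 only $O(R^*)$ times in expectation. Choose two values of $p$ at distance $\gamma/\sqrt{R^*}$, for a small constant $\gamma>0$. By Pinsker's inequality, the two laws of the run are within total variation $1/2$. Under one of them, the expected error $\mathbb E|U(\underline c)-\phi(p)|$ is therefore $\Omega(B/\sqrt{R^*})$. Hence $(R^*)^{3/2}\ln B=\Omega(B)$. ∎

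## 5. CONCLUSION AND FUTURE WORK

Randomization lowers the regret exponent for budgeted crowdsourcing with deadlines from $2/3$ to $1/2$, while the budget, the deadlines and the bounds on each payment hold in every run. With a ceiling any fixed percentage above the highest admissible bid, the optimal regret in the worst case over deadlines is $\Theta(\sqrt{KB\ln K})$.

Three questions remain. (a) Is the extra factor $\sqrt{\ln(3+B/K)}$ needed when the ceiling equals the highest admissible bid? (b) Can the lower bound $\sqrt{(K+\tau\ln\tau)B}$ be attained for short deadlines? (c) Do these rates extend to tasks with different deadlines?
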